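# Three Crosses Decide What Uniform Crossover Can Express Forever

Claude

*Autonomous unpublished manuscript*

## Abstract

With an expressive encoding, uniform crossover can sample any distribution of child phenotypes. The parents, however, are built for the purpose. This paper asks which recombination operators uniform crossover can imitate when the children must serve as parents in turn. For finite phenotype spaces it gives a complete answer, allowing any encoding, any genome length, and any vanishing error. An operator can be imitated for three crosses if and only if it can be imitated for any number of crosses, and two crosses do not suffice. The operators that qualify are the *Mendelian blends*, which combine ordinary uniform crossover with a deterministic midpoint operation. A nontrivial midpoint operation requires genomes of length $2^{\Theta(T)}$ for $T$ crosses, so with shorter genomes uniform crossover can imitate only itself. The analysis starts from a stability theorem: up to absolute constants, the rate at which a set of genotypes fails to breed true equals its relative distance from a schema.

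## 1 Introduction

Much effort in evolutionary computation goes into designing recombination operators. Meyerson, Qiu, and Miikkulainen [1] proposed moving this complexity into the encoding. They showed that, with a genetic programming or neural network encoding, uniform crossover of two suitable parents approximates any distribution over phenotypes.

Their theorems describe a single cross. If an encoding is to replace a designed operator, the children must also recombine as that operator prescribes. Which operators can be expressed in this *heritable* way? This paper answers the question in three parts:

- **One phenotype.** If a phenotype nearly breeds true, its probability in a cross is nearly a power of two, whatever the encoding.
- **Whole operators.** The heritable operators are exactly the Mendelian blends. Pedigrees of four grandparents, two parents, and one child already rule out all others.
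- **Complexity.** Every heritable operator other than uniform crossover itself needs genomes exponentially long in the number of crosses.

## 2 Conceptual Framework

### 2.1 Encodings and Crossover

An *encoding* is a map $E:\Sigma^L\to Y$, where $\Sigma$ is any alphabet and the phenotype space $Y$ is finite. Uniform crossover produces a random child $x\times x'$ by copying each locus from either parent according to an independent fair coin. Any possible child is a *mosaic* of $x$ and $x'$. A *schema* is a subset of $\{0,1\}^L$ obtained by fixing the bits at some *defining loci*. The constant string with symbol $a$ on a set $I$ of loci is written $a^I$.

### 2.2 Transmission Functions

A *transmission function* [2] gives the probability $P(y\mid a,b)$ that parents with phenotypes $a,b$ have a child with phenotype $y$. Write $ab$ for this distribution and $Q(a,b)$ for its support. Phenotypes are identified with point masses, and the product is extended bilinearly to distributions. Throughout, $ab=ba$ and $aa=a$, since uniform crossover cannot imitate even one cross otherwise.

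### 2.3 Midpoint Algebras

A *midpoint algebra* is a set $M$ with a product that is commutative, idempotent, and *medial*:
$$\alpha\beta=\beta\alpha,\qquad \alpha\alpha=\alpha,\qquad (\alpha\beta)(\gamma\delta)=(\alpha\gamma)(\beta\delta).$$
Examples are set union, maximum, and $(\alpha+\beta)/2$ modulo an odd number. These structures are classical [3, 4].

## 3 Heritable Expressivity

Start with one *founder* of each phenotype. A *pedigree with $T$ crosses* lists $T$ further individuals. Each has two parents, possibly equal, chosen among the founders and the earlier individuals. Applying $P$ independently at each cross gives a joint distribution of the $T$ phenotypes.

**Definition 1 (Heritable Transmission Function).** An encoding $E$, with founder genotypes $x_a$ satisfying $E(x_a)=a$, *$(T,\epsilon)$-simulates* $P$ if, in every pedigree with $T$ crosses, the phenotypes produced by uniform crossover are within total variation distance $\epsilon$ of those produced by $P$. Call $P$ *$T$-heritable* if such an encoding exists for every $\epsilon>0$.

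The encoding may depend on $P$, $T$, and $\epsilon$. The definition also covers algorithms that select parents by their observed phenotypes, because adaptivity multiplies the error by at most the number of pedigrees.

Every $P$ is 1-heritable. Give founder $a$ the constant genotype with symbol $a$. A child then reveals its parents with high probability, and the construction of [1, Theorem 4.5] can be applied to each pair separately.

The closest earlier work concerns exact coarse graining, where schemata give partitions of the entire genotype space on which crossover has an exact quotient [5, 6]. Wilson [7] treats exact quotients under selection and mutation. Mitavskiy [8] classifies re-encodings by genetic algorithms through invariant subsets, and Moraglio and Poli [9] use small inbred pedigrees to show that operators are not geometric. Definition 1 demands much less than an exact quotient. The encoding may behave arbitrarily on genotypes that are rarely bred, and the genome may grow as the error shrinks. This freedom admits operators that are exact quotients for no genome length (Theorem 4.3).

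## 4 Heritability of Phenotypes and Operators

This section treats a single phenotype first and then whole transmission functions. Proofs are sketched here and given in full in the appendices.

### 4.1 Special Case: Breeding True

For nonempty $F\subseteq\{0,1\}^L$, draw $x,x'$ independently and uniformly from $F$, and set
$$\delta(F)=\Pr[x\times x'\notin F],\qquad \operatorname{dist}(F)=\min_{B\text{ a schema}}\frac{|F\triangle B|}{|F|}.$$

**Theorem 4.1.** *There is an absolute constant $C$ such that $\delta(F)/3\le \operatorname{dist}(F)\le C\,\delta(F)$ for all $L$ and $F$.*

*Proof sketch.* The chance that both complementary children lie in $F$ is the acceptance probability of the quantum product test, analyzed by Harrow and Montanaro [10]. Hence the indicator of $F$ is close to a product function. The logarithm of that function is a nearly constant sum of independent terms, which forces the factors to be close to multiples of indicators. ∎

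Testing for schemata in relative distance was studied in [11], with a different test. Here the test is crossover itself.

The children of two fixed parents are uniform on a Boolean cube. Suppose a phenotype has probability $r>0$ among them, and two siblings with that phenotype pass it on with probability at least $1-\delta$. Theorem 4.1 gives
$$|r-2^{-j}|\le C\delta r\quad\text{for some integer } j\ge0 .$$
The miracle jump of [1] has probability $1/4$ and breeds true. A jump with probability $1/3$ is lost at a rate of at least $1/(4C)$, under every encoding.

### 4.2 General Case: Mendelian Blends

**Definition 2 (Mendelian Blend).** Take a finite midpoint algebra $M$ and a finite set $I$ of loci. For each $\mu\in M$, take a finite nonempty set $A_\mu$ with equivalence relations $\sim_{\mu,i}$, $i\in I$. Require, for all $\mu,\nu,i$,
$$A_\mu\subseteq A_{\mu\nu},\qquad a\sim_{\mu,i}b\ \Longrightarrow\ a\sim_{\mu\nu,i}b. \tag{1}$$
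The phenotypes are the pairs $(\mu,z)$ with $z\in A_\mu^I$, where $(\mu,z)$ and $(\mu,z')$ are identified if $z_i\sim_{\mu,i}z'_i$ for all $i$. The child of $(\mu,z)$ and $(\nu,z')$ is
$$(\mu\nu,\ z\times z').$$
A transmission function of this form, up to renaming phenotypes, is a *Mendelian blend*.

Condition (1) makes the child's distribution well defined. The coordinate $\mu$ blends deterministically and decides which alleles can be told apart. All randomness comes from fair, independent segregation. If $|M|=1$, the blend is uniform crossover under a direct encoding.

**Theorem 4.2.** *Every 3-heritable transmission function is a Mendelian blend.*

*Proof sketch.* By Theorem 4.1, the phenotype of a child of two founders is asymptotically a direct encoding of finitely many loci. The distribution of a grandchild's genome does not depend on how its four grandparents were paired. Comparing pairings aligns the loci of different crosses and splits $Y$ into product sets indexed by a midpoint algebra. Repeated backcrossing, carried out algebraically, then identifies the allele that each parent contributes. ∎

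**Theorem 4.3.** *For all $T\ge1$ and $0<\epsilon<1$, every Mendelian blend is $(T,\epsilon)$-simulated with genome length $|I|+\lceil 2\cdot4^T\ln(2T|M|/\epsilon)\rceil$. If $|M|>1$, every $(T,\epsilon)$-simulation has genome length at least $(1-\epsilon)2^T$.*

*Proof sketch.* Extra loci record ancestry proportions, which determine $\mu$. Conversely, $T$ backcrosses erase one founder from any genome much shorter than $2^T$. ∎

**Theorem 4.4.** *Some 2-heritable transmission function is not 3-heritable.*

*Proof sketch.* Let the child take the phenotype of the parent that wins at rock–paper–scissors. ∎

Thus three is exactly the number of crosses after which no new constraint appears.

### 4.3 Consequences for Familiar Operators

In a blend, $ab$ is uniform on a set whose size is a power of two, and that set is closed under further crosses. *One-point crossover* on $n\ge3$ bits violates closure. The children of $0^n$ and $1^n$ include $01^{n-1}$ and $1^{n-1}0$, and these can produce the new string $01^{n-2}0$. So one-point crossover is not 3-heritable.

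Many operators can always return a copy of either parent. In a blend this forces $\mu=\mu\nu=\nu$ for all $\mu,\nu$. Therefore *the only 3-heritable operator of this kind is uniform crossover on a product set*.

For example, consider *cycle crossover* on permutations of $n\ge4$ items, with a fair coin for each cycle. If it were 3-heritable, distinct permutations with two possible children would be Hamming neighbors in a product set. The identity and $(12)(34)$ have four possible children, so they would have exactly two common neighbors. But $(12)$, $(34)$, and $(123)$ are three.

## 5 Discussion and Future Work

*Biological Interpretation.* Consider a haploid, freely recombining organism and a trait with finitely many values. Suppose the trait's inheritance depends only on the parents' trait values. Then any randomness in that inheritance follows Mendelian ratios, however many genes are involved and however they interact. Continuous traits, such as those of the infinitesimal model [12], are not covered.

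*Theory.* Theorem 4.1 is quantitative and does not depend on $|Y|$. Theorem 4.2 shows that each operator that is not a blend has a positive error floor, uniform over encodings, but does not estimate it. Estimating this floor and classifying crossover followed by mutation both remain open.

*Practice.* Expressive encodings remain able to produce rich reproductive behavior. Beyond blends, however, this behavior must depend on genetic state that the phenotype does not show. An encoding cannot in general substitute, cross for cross, for a designed operator.

## 6 Conclusion

Uniform crossover can express every transmission function for one cross. For three crosses it can express exactly the Mendelian blends, and these it can express for any number of crosses. With genomes of subexponential length, only uniform crossover itself remains.

## A Proof of Theorem 4.1

*Lower bound.* Let $B$ attain $\gamma=\operatorname{dist}(F)$. The uniform distributions on $F$ and $B$ are within total variation distance $\gamma$. Two uniform parents from $B$ have a uniform child in $B$, which misses $F$ with probability at most $\gamma$. So $\delta(F)\le3\gamma$.

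*Upper bound.* The following result is [10, Theorem 1 and Lemma 2]. For a real unit vector $\psi$ indexed by $\{0,1\}^L$, let
$$R=2^{-L}\sum_{S\subseteq[L]}\sum_{x,x'}\psi(x)\,\psi(x')\,\psi(x_Sx'_{S^c})\,\psi(x'_Sx_{S^c}).$$
Then some unit product vector $\phi(x)=\prod_j\phi_j(x_j)$ has $|\langle\psi,\phi\rangle|^2\ge1-\frac{512}{11}(1-R)$.

For $\psi=1_F/\sqrt{|F|}$, the number $R$ is the probability that both complementary children lie in $F$, so $R\ge1-2\delta(F)$. Put $\theta=94\,\delta(F)$. Since $\operatorname{dist}(F)\le1$, we may assume $\theta\le1/1450$. Replacing each $\phi_j$ by $|\phi_j|$, we may also assume $\phi_j\ge0$.

Let $\sigma(f,h)=\min_s\|f-sh\|^2/\|f\|^2$ be the squared sine of the angle between $f$ and $h$. Then $\sigma(\phi,1_F)\le\theta$, so $\phi$ can be rescaled to satisfy
$$\|\phi-1_F\|^2\le\theta\|\phi\|^2 .$$

Draw $x$ with probability proportional to $\phi(x)^2$. The variables $X_j=\ln\phi_j(x_j)$ are independent. Let $X=\sum_jX_j$ and $\tau(s)=\min(1,s^2)$. The ratio $(\phi-1_F)^2/\phi^2$ equals $1$ or $(1-e^{-X})^2$, and both are at least $\tau(X)/4$. Hence $\mathbb E\,\tau(X)\le4\theta$.

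The next step is the standard characteristic function argument for concentration of sums [13]. For $t\in[0,1]$, we have $|\mathbb E e^{\mathrm itX}|\ge1-2\mathbb E\tau(X)\ge1-8\theta$. With $X_j'$ an independent copy of $X_j$,
$$\sum_j\mathbb E\big[1-\cos t(X_j-X_j')\big]=\sum_j\big(1-|\mathbb Ee^{\mathrm itX_j}|^2\big)\le-2\ln(1-8\theta)\le32\theta .$$
Integrating over $t$ and using $1-\frac{\sin s}{s}\ge\tau(s)/7$ gives $\sum_j\mathbb E\,\tau(X_j-X'_j)\le224\theta$. So there are values $c_j$ taken by $X_j'$ with $\sum_j\mathbb E\,\tau(X_j-c_j)\le224\theta$.

Let $B_j=\{s:\phi_j(s)>0,\ |\ln\phi_j(s)-c_j|\le1\}$. These sets are nonempty, so $B=\prod_jB_j$ is a schema. Since $(1-e^s)^2\le3s^2$ for $|s|\le1$,
$$\sigma(\phi_j,1_{B_j})\le\frac{\|\phi_j-e^{c_j}1_{B_j}\|^2}{\|\phi_j\|^2}\le3\,\mathbb E\,\tau(X_j-c_j).$$
Squared cosines multiply over the factors, so $\sigma(\phi,1_B)\le672\theta$. The triangle inequality for $\sqrt\sigma$ gives $\sigma(1_F,1_B)\le725\theta$, that is,
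$$\frac{|F\cap B|}{|F|}\cdot\frac{|F\cap B|}{|B|}\ge1-725\theta .$$
Each factor is therefore at least $1-725\theta\ge1/2$. Thus $|B|\le2|F|$ and $|F\triangle B|\le2175\,\theta|F|$. ∎

## B Proof of Theorem 4.2

### B.1 Dyadic Combinations

A distribution is *dyadic* if its masses are multiples of some $2^{-r}$. The next lemma belongs to the classical theory of midpoint algebras [4]. A proof is included for completeness.

**Lemma B.1.** *(a) In a midpoint algebra, a balanced product of $2^r$ factors depends only on their empirical distribution $p$. Its value $\langle p\rangle$ satisfies $\langle (p+q)/2\rangle=\langle p\rangle\langle q\rangle$.*

*(b) If $M$ is finite, multiplication by $\alpha$ permutes $\alpha M$, and $(\alpha M)M\subseteq\alpha M$.*

*Proof.* (a) By induction, the factors can be permuted within each half. Mediality exchanges the second and third quarters. These moves generate all permutations. Idempotence allows every factor to be doubled, so $r$ does not matter.

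(b) Suppose $\alpha(\alpha\beta)=\alpha(\alpha\gamma)$. In a balanced product of eight factors, the group $\alpha,\alpha,\alpha,\beta$ can then be replaced by $\alpha,\alpha,\alpha,\gamma$. Starting from four $\alpha$'s and four $\beta$'s, four replacements give $\alpha\beta=\alpha\gamma$. So multiplication by $\alpha$ is injective on $\alpha M$ and hence permutes it.

Consequently each $\eta\in\alpha M$ has the form $\alpha(\alpha\beta)$. Likewise each $\eta\gamma$ has the form $\eta(\eta\gamma')$. Thus $\eta\gamma$ is a dyadic combination giving $\alpha$ weight at least $9/16>1/2$. By (a), it lies in $\alpha M$. ∎

### B.2 Reduction to Finitely Many Loci

For the rest of this appendix, $P$ is 3-heritable.

**Lemma B.2.** *There exist a finite set $I$, a subset $D(a,b)\subseteq I$ and a map $e_{ab}:\{a,b\}^I\to Y$ for each unordered pair, and a map $g_{abcd}$ from $\{a,b,c,d\}^I$ to distributions on $Y$ for each multiset of four phenotypes, such that $D(a,a)=\emptyset$ and:*

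*(A) $e_{ab}(z)=e_{ab}(z')$ exactly when $z$ and $z'$ agree on $D(a,b)$. The distribution $ab$ is uniform on the image of $e_{ab}$. The product $e_{ab}(z)\,e_{ab}(z')$ is the distribution of $e_{ab}(z\times z')$.*

*(B) If $u\in Q(a,b)$ and $v\in Q(c,d)$, then $uv=\mathbb E\,g_{abcd}(z\times z')$, where $z,z'$ are independent and uniform on $e_{ab}^{-1}(u)$ and $e_{cd}^{-1}(v)$.*

*Proof.* Take a sequence of $(3,\epsilon)$-simulations with $\epsilon\to0$. Label each symbol by the founder it came from. We may then assume that genotypes lie in $Y^L$ and that the founders are the constant strings. Set $e_{aa}(a^I)=a$.

Fix $a\ne b$. Their child is uniform on $\{a,b\}^L$. The set $F_u$ of children with phenotype $u$ has density tending to $P(u\mid a,b)$. Since $uu=u$, the pedigree $(a\times b)\times(a\times b)$ shows that $\delta(F_u)$ is at most $\epsilon$ divided by the squared density. For $u\in Q(a,b)$, Theorem 4.1 therefore puts $F_u$ within relative distance $o(1)$ of a schema. This schema has a bounded number of defining loci. In particular, **every nonzero value of $P$ is a power of two**.

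Renumber the loci and pass to a subsequence so that these schemata are fixed for all $a,b,u$, with defining loci in a fixed finite set $I$. For each pair $a,b$, they overlap and leave gaps only on sets of density $o(1)$. Being fixed, they partition $\{a,b\}^I$. This partition defines $e_{ab}$.

In the pedigree $(a\times b)\times(c\times d)$, the loci of the last individual are independent with distribution $(a+b+c+d)/4$. Along a further subsequence, let $g_{abcd}(t)$ be the limiting distribution of its phenotype given that it equals $t$ on $I$. Its loci outside $I$ are independent of everything on $I$. Its parents' phenotypes are given by $e_{ab}$ and $e_{cd}$ with probability $1-o(1)$. This proves (B).

Also $g_{abab}=e_{ab}$, since in that case the last individual is uniform on $\{a,b\}^L$. For $u,v\in Q(a,b)$, (B) now expresses $P(u\mid u,v)$ as a product over the defining loci of the schema of $u$. The factor is $1$ or $1/2$ if the schema of $v$ also fixes that locus, and $3/4$ otherwise. The product is a power of two, so $3/4$ never occurs. Hence all these schemata have the same set $D(a,b)$ of defining loci, and (A) follows. ∎

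By (A), $Q(a,b)$ is a cube with directions $D(a,b)$, on which $P$ acts as uniform crossover. For $u,v\in Q(a,b)$, the set $Q(u,v)$ is the face spanned by $u$ and $v$.

Property (B) has two consequences. First, if $t$ is a mosaic of $z\in\{a,b\}^I$ and $z'\in\{c,d\}^I$, then
$$\operatorname{supp}g_{abcd}(t)\subseteq Q\big(e_{ab}(z),e_{cd}(z')\big). \tag{2}$$
Second, averaging over $u$ and $v$ gives
$$(ab)(cd)=\mathbb E\,g_{abcd}(t)=(ac)(bd), \tag{3}$$
where the loci of $t$ are independent with distribution $(a+b+c+d)/4$.

### B.3 Aligning the Loci

The first step resembles the complementation test of genetics.

**Lemma B.3.** *If $u,v$ are adjacent in direction $i$ of a cube $Q(a,b)$, then $D(u,v)=\{i\}$.*

*Proof.* Write $u=e_{ab}(z)$ and $v=e_{ab}(\tilde z)$, with $z,\tilde z$ differing only at $i$. Since $Q(u,v)=\{u,v\}$, we have $D(u,v)=\{j\}$ for some $j$.

Suppose $j\ne i$. Choose $s\in e_{uv}^{-1}(u)$ and $\tilde s\in e_{uv}^{-1}(v)$ with $s_i=\tilde s_i=u$. Let $t$ be $z$ with its $i$th symbol replaced by $u$. It is a mosaic of $z,s$ and also of $\tilde z,\tilde s$. By (2), $g_{abuv}(t)$ is supported in $\{u\}\cap\{v\}=\emptyset$, a contradiction. ∎

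Write $a\approx b$ if both $a$ and $b$ lie in $Q(a,b)$. This relation is reflexive and symmetric, and it holds between any two members of a cube $Q(c,d)$.

**Lemma B.4.** *(a) If $a\approx b$, then $e_{ab}(a^I)=a$.*

*(b) If $b\approx a\approx c$, then $b\approx c$ and $D(a,c)\subseteq D(a,b)\cup D(b,c)$.*

*(c) If $b\approx c$, then $Q(a,b)\cap Q(a,c)\neq\emptyset$ for every $a$.*

*Proof.* (a) Let $t\in\{a,b\}^I$ equal $a$ on $D(a,b)$. It is a mosaic of $a^I$ and a member of $e_{ab}^{-1}(a)$, so $g_{aaab}(t)=a$ by (2). For $u=e_{ab}(a^I)$, property (B) writes $ua$ as an average of such values. Hence $ua=a$. Since $u$ and $a$ lie in one cube, $u\in Q(u,a)$, and so $u=a$.

(b) We claim that
$$e_{ac}(s)\in Q(b,c)\quad\text{whenever } s\in\{a,c\}^I \text{ equals } c \text{ on } D(a,b). \tag{4}$$
Let $w=e_{ac}(s)$. Since $w\in Q(a,c)$, property (B) gives $z\in e_{ab}^{-1}(a)$, $z'\in e_{ac}^{-1}(c)$, and a mosaic $t$ of them with $w\in\operatorname{supp}g_{aabc}(t)$. Consider $i\in D(a,b)$. By (a), $z_i=a$, so $t_i\in\{a,c\}$.

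- If $i\in D(a,c)$, then $z'_i=c$, and $t_i=c$ as well. Otherwise $t$ would remain a mosaic after changing $z_i'$ to $a$. Then (2) would put $w$ in the face of $Q(a,c)$ whose $i$th coordinate is $a$, contradicting $s_i=c$.
- If $i\notin D(a,c)$, reset $z'_i=t_i$. This does not change $e_{ac}(z')$.

Now $t$ agrees with $z'$ on $D(a,b)$. It therefore remains a mosaic when $z$ is changed to $b$ on that set. The parents then have phenotypes $b$ and $c$, so (2) proves (4).

Taking $s=c^I$ gives $c\in Q(b,c)$. By symmetry $b\in Q(b,c)$, so $b\approx c$. If $i\in D(a,c)\setminus D(a,b)$, then (4) puts both $c$ and its direction-$i$ neighbor from $Q(a,c)$ into $Q(b,c)$. They have exactly two possible children, so they are adjacent there too. By Lemma B.3 the direction is again $i$, so $i\in D(b,c)$.

(c) Use the pairing $(a\times a)\times(b\times c)$. The string $a^I$ is a mosaic of $a^I,b^I$ and of $a^I,c^I$. By (a) and (2), both $Q(a,b)$ and $Q(a,c)$ contain the support of $g_{aabc}(a^I)$. ∎

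### B.4 The Classes

By Lemma B.4(b), $\approx$ is an equivalence relation. Let $M=Y/{\approx}$, and define $[a][b]$ to be the class containing $Q(a,b)$. This product is well defined by Lemma B.4(c), and (3) makes $M$ a midpoint algebra.

Within a class, the relation $i\notin D(a,b)$ is also an equivalence relation, by Lemma B.4(b). Call its classes the *alleles at $i$*. By Lemma B.3, moving in another direction of a cube preserves the allele at $i$. Thus, for all $a,b\in Y$,
$$\text{the allele of } e_{ab}(z) \text{ at } i \text{ depends only on } z_i. \tag{5}$$

When $a\approx b$, Lemma B.4(a) shows that this is the allele of the parent $z_i$. So within a class, $P$ is uniform crossover of allele vectors. Distinct members of a class have distinct vectors, since $D(a,b)=\emptyset$ forces $|Q(a,b)|=1$. Every vector occurs, since crossover can replace alleles one at a time. **Each class is therefore a product set under uniform crossover.**

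For a distribution $\rho$ on one class, let $m_i(\rho)$ be the distribution of the allele at $i$. If $\rho,\rho'$ are on the same class, then
$$m_i(\rho\rho')=\tfrac12\big(m_i(\rho)+m_i(\rho')\big). \tag{6}$$
For arbitrary $a,b$, we have $ab=uv$, where $u,v$ are opposite corners of $Q(a,b)$. Hence the alleles under $ab$ are independent, and each $m_i(ab)$ is uniform on one or two alleles.

**Lemma B.5.** *If $b\approx c$ have the same allele at $i$, then $m_i(ab)=m_i(ac)$ for every $a$.*

*Proof.* It suffices to show that the supports $S_b,S_c$ of these marginals coincide. They intersect by Lemma B.4(c). Suppose, without loss of generality, that $\kappa\in S_b\setminus S_c$. Then $|S_b|=2$ and $b\notin\{a,c\}$. By (5), exactly one value of $z_i$ gives $e_{ab}(z)$ the allele $\kappa$.

Let $g=g_{aabc}$. Any $t$ with $t_i\ne b$ is a mosaic of some $z\in\{a,b\}^I$ and $z'\in\{a,c\}^I$ with $z'_i=t_i$, and $z_i$ can be chosen to avoid $\kappa$. Neither parent then carries $\kappa$. By (2), $g(t)$ gives $\kappa$ probability zero.

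By (6), $(ab)(ac)$ gives $\kappa$ probability $1/4$. In (3), the event $t_i=b$ also has probability $1/4$. So $g(t)$ gives $\kappa$ probability one whenever $t_i=b$.

Take $t$ to be $a^I$ with $b$ at locus $i$, and $s$ to be $c^I$ with $b$ at locus $i$. Then $t$ is a mosaic of $a^I$ and $s$. Also $e_{bc}(s)=c$, because $i\notin D(b,c)$. By (2), $g(t)$ is supported in $Q(a,c)$. Thus $\kappa\in S_c$, a contradiction. ∎

### B.5 Crosses Between Classes

By multilinearity, (3) holds for distributions. Products of idempotents are then idempotent, so the point masses generate a midpoint algebra of distributions. Each dyadic $p$ on $Y$ thus has a value $\langle p\rangle$, which is a distribution supported on one class $[p]$. These values are computed from $P$ alone and require no further simulated crosses.

For $\lambda\in M$, set
$$A_\lambda=\{a\in Y:\lambda\in[a]M\}.$$
This set contains the class $\lambda$. By Lemma B.1(b), $A_\mu\subseteq A_{\mu\nu}$, and $[p]=\lambda$ implies $\operatorname{supp}p\subseteq A_\lambda$. Let $N\ge1$ be a common multiple of the orders of the permutations in that lemma. Fix a locus $i$.

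*Step 1: Allele frequencies are linear in ancestry.* Fix $u\in\lambda$. For $a\in A_\lambda$ and $k\ge1$, let
$$p_{a,k}=(1-2^{-kN})\,a+2^{-kN}u .$$
This describes $kN$ backcrosses of $u$ to $a$, so $[p_{a,k}]=\lambda$.

Put $h=2^{-N}$. If $[p]=\lambda$, then $(1-h)p+hu=\sum_ap(a)\,p_{a,1}$. Evaluate each side as a dyadic combination of distributions on the class $\lambda$. By (6),
$$(1-h)\,m_i(\langle p\rangle)+h\,m_i(u)=\sum_ap(a)\,m_i(\langle p_{a,1}\rangle).$$
Setting $\phi_\lambda(a)=\big(m_i(\langle p_{a,1}\rangle)-h\,m_i(u)\big)/(1-h)$ gives
$$m_i(\langle p\rangle)=\sum_ap(a)\,\phi_\lambda(a)\qquad\text{whenever }[p]=\lambda. \tag{7}$$
Taking $p=p_{a,k}$ and $k\to\infty$ shows that $\phi_\lambda(a)$ is a probability distribution. For $a\in\lambda$, taking $p=a$ shows that it is the point mass at the allele of $a$.

*Step 2: The maps $\phi_\lambda$ are compatible.* Let $\lambda=\mu[c]$. For $w\in\mu$, (7) gives $2m_i(wc)=\phi_\lambda(w)+\phi_\lambda(c)$. By Lemma B.5, $\phi_\lambda(w)$ depends only on the allele of $w$ at $i$. It therefore defines a stochastic matrix $K_{\mu,\lambda}$ from the alleles of $\mu$ to those of $\lambda$.

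For $[p]=\mu$, compute $m_i(\langle p\rangle c)$ in two ways: by applying (7) to $(p+c)/2$, and by averaging $m_i(wc)$ over $w\sim\langle p\rangle$. Cancelling $\phi_\lambda(c)$ leaves
$$\sum_ap(a)\,\phi_\lambda(a)=\sum_ap(a)\,\phi_\mu(a)K_{\mu,\lambda}.$$
By Step 1, such $p$ approach the point mass at any $a\in A_\mu$. Hence
$$\phi_\lambda(a)=\phi_\mu(a)K_{\mu,\lambda}\qquad(a\in A_\mu,\ \lambda\in\mu M). \tag{8}$$

*Step 3: Each $\phi_\lambda(a)$ is a single allele.* Let $\beta$ be the result of multiplying $\lambda$ by $[a]$ exactly $N-1$ times. Then $[a]\beta=\lambda$, so $\lambda\in\beta M$. Also $\beta\in\lambda M$, by Lemma B.1(b).

Applying (8) to members of $\beta$ and of $\lambda$ shows that $K_{\beta,\lambda}$ and $K_{\lambda,\beta}$ are mutually inverse. A stochastic matrix with a stochastic inverse is a permutation matrix. So $\phi_\lambda(b)$ is a point mass for $b\in\beta$. The distribution
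$$\phi_\lambda(a)=2m_i(ab)-\phi_\lambda(b)$$
then has integer entries, and is a point mass too.

*Step 4: The blend.* Define $a\sim_{\lambda,i}b$ on $A_\lambda$ by $\phi_\lambda(a)=\phi_\lambda(b)$, for each locus $i$. Equation (8) gives condition (1). The classes of $\sim_{\lambda,i}$ correspond to the alleles of $\lambda$ at $i$. By Section B.4, $y\mapsto([y],y^I)$ is therefore a bijection from $Y$ to the phenotypes of the resulting blend.

The distribution $ab$ lies on $\lambda=[a][b]$ and has independent alleles. By (7), its allele at $i$ is a fair choice between $\phi_\lambda(a)$ and $\phi_\lambda(b)$. This is the rule in Definition 2. ∎

## C Proofs of Theorems 4.3 and 4.4

**Theorem 4.3.** *Upper bound.* Encode the founder $(\mu,z)$ as $z$ followed by $\ell$ *tag* loci, all holding the symbol $\mu$. To decode a genome, round its tag frequencies to the nearest multiples of $2^{-T}$, obtaining $p$, and output $(\langle p\rangle,z)$. If this is undefined, output any phenotype.

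In a fixed pedigree, the tags of an individual are independent samples from its ancestry distribution on $M$. This distribution is the average of its parents' distributions, so its masses are multiples of $2^{-T}$. By Lemma B.1(a), its value is the first coordinate prescribed by the blend. The loci in $I$ follow the blend's rule exactly.

The simulation can therefore fail only through incorrect rounding. By Hoeffding's inequality and a union bound, this has probability at most $2T|M|\exp(-\ell\,4^{-T}/2)$. That is at most $\epsilon$ for $\ell=\lceil2\cdot4^T\ln(2T|M|/\epsilon)\rceil$.

*Lower bound.* If $|M|>1$, commutativity gives $\alpha,\beta$ with $\alpha\beta\ne\alpha$. Take founders $a,b$ with these first coordinates, and backcross $b$ to $a$ for $T$ generations. Multiplication by $\alpha$ permutes $\alpha M$ and fixes $\alpha$, so under the blend the last phenotype is never $a$. Yet the last genotype equals $x_a$ with probability at least $1-L2^{-T}$. Hence $\epsilon\ge1-L2^{-T}$. ∎

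**Theorem 4.4.** Let $Y=\{\mathsf r,\mathsf p,\mathsf s\}$, with $\mathsf{rp}=\mathsf p$, $\mathsf{ps}=\mathsf s$, and $\mathsf{sr}=\mathsf r$. Within two crosses, every ancestry distribution has the form $(a+b+2c)/4$, with prescribed phenotype $(ab)c$.

The ancestry determines this phenotype. If $a\ne b$, they are the two symbols whose masses are odd multiples of $1/4$, and $c$ is then determined. If $a=b$, the ancestry is $(a+c)/2$ and the phenotype is $ac$. The tag construction above therefore shows that this operator is 2-heritable.

However, $(\mathsf{rp})(\mathsf{rs})=\mathsf p$, whereas $(\mathsf{rr})(\mathsf{ps})=\mathsf r$. This violates (3), so the operator is not 3-heritable. ∎
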